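# Limits of private estimation from noisy bi-degree sequences in directed networks with monotone weight densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node parameters of a directed network are commonly estimated under edge differential privacy by adding Laplace noise to the bi-degree sequence and solving moment equations. At a fixed privacy level, the known uniform error bound has order $(\log n/n)^{1/2}$. We determine how far this can be improved for independent weights with densities proportional to $f((\alpha_i+\beta_j)a)$. Here $f$ is any bounded nonincreasing density with finite mean, the sums $\alpha_i+\beta_j$ are bounded away from zero and infinity, and the privacy level satisfies $\log n/n\ll\epsilon\le1$.

We allow a fixed number $r$ of adaptive rounds, each releasing a fixed number of noisy bi-degree sequences of transformed weights. We prove a lower bound for all such procedures and attain it, up to logarithmic factors, when $f$ is known. For uniform weights and fixed $\epsilon$, the rate is $n^{-1+2^{-r}}$ up to logarithms. We also find the minimax rate over all edge-private estimators up to constants, and attain it without knowing $f$. For uniform weights this rate is $\log n/(n\epsilon)$, so for fixed $\epsilon$ no bounded number of releases is optimal.

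## 1 Introduction

The weight of an edge often records something confidential, such as a payment or the duration of a contact. Removing node labels does not protect such data (Narayanan and Shmatikov, 2009). Differential privacy (Dwork et al., 2006) gives a formal guarantee by limiting the effect of any one record on the distribution of the output.

For models with node parameters, the standard private output is a noisy degree sequence. Karwa and Slavković (2016) analyzed it in the $\beta$-model, and Yan (2021) in the $p_0$ model. Fan, Zhang and Yan (2020) and Wang et al. (2020) treated weighted edges. Pan, Hu and Li (2022) considered a general class of directed models with edge distributions of the form $f((\alpha_i+\beta_j)a)$. For bounded parameters and a fixed privacy level, their error bound for the moment estimator has order $(\log n/n)^{1/2}$. Mandal and Nandy (2026) proved minimax lower bounds for private estimation in $\beta$-models. Those models are regular exponential families, whereas the general class also contains nonregular families.

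More is known for a single sample. Rates faster than $n^{-1/2}$ in nonregular families are classical (Ibragimov and Has'minskii, 1981). Canonne et al. (2019) characterized optimal private tests of simple hypotheses. McMillan, Smith and Ullman (2022) used these tests to construct instance-optimal private estimators in one-dimensional problems. Without privacy, Compton and Valiant (2025) showed that the two-point testing rate is nearly attainable for a known unimodal density, but not for an unknown symmetric unimodal one. See Wang and Gao (2026) and Compton and Schramm (2026) for further work on adaptation.

In this paper, we study the continuous version of the class of Pan, Hu and Li (2022), with bounded parameters and a bounded nonincreasing density $f$ of finite mean. We associate with $f$ a sequence of rates $w_1\ge w_2\ge\cdots$, whose first term has the order of their bound when the privacy level is fixed. Our main result is that, for fixed $r$, no estimator based on $r$ rounds of boundedly many Laplace bi-degree releases can improve on $w_r$ by more than logarithmic factors. This holds even if the weights are transformed adaptively and every edge is reused in every round. When $f$ is known, $r$ releases attain $w_r$. The largest fixed point of the recursion defining $w_r$ is the minimax rate over all edge-private estimators, and we attain it without knowing $f$.

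Section 2 gives the model and the theorems. Section 3 computes the rates for uniform and Beta weights, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Main results

Let $a_{i,j}>0$, $1\le i\ne j\le n$, be the edge weights of a directed graph. We assume that they are independent and that $a_{i,j}$ has density
$$t_{i,j}f(t_{i,j}a),\qquad t_{i,j}=\alpha_i+\beta_j. \tag{2.1}$$
Fix $B\ge1$ and $Q\ge3$. Let $\mathcal F$ be the set of nonincreasing densities on $(0,\infty)$ with $f\le B$ and $\int af(a)\,da\le B$. No continuity is required. The choice $f(a)=e^{-a}$ gives the continuous model of Yan, Leng and Zhu (2016).

The parameter space is
$$\Theta=\{\theta=(\alpha,\beta):\ \alpha_1=1,\ \beta_n=0,\ Q^{-1}\le t_{i,j}\le Q\text{ for all }i\ne j\}.$$
The constraint $\beta_n=0$ removes the usual shift invariance. The constraint $\alpha_1=1$ fixes the scale, which is not identified when $f$ is unknown.

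### 2.1 Differential privacy

Two weighted graphs are neighbors if they differ in the weight of one edge.

**Definition 1.** A randomized mechanism $\mathcal A$ is $\epsilon$-edge differentially private ($\epsilon$-EDP) if $\mathbb P(\mathcal A(G)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(G')\in E)$ for all neighbors $G,G'$ and all measurable $E$.

A *Laplace release* adds independent noise with density $(\epsilon/4)e^{-\epsilon|x|/2}$ to each coordinate of a statistic that changes by at most $2$ in $\ell_1$-norm between neighbors. We use the following standard fact.

**Lemma 1.** *Suppose that a procedure makes successive Laplace releases. Each statistic, and the set of edges on which it depends, is chosen using earlier outputs and independent randomness. If these sets are always disjoint, the procedure is $\epsilon$-EDP.*

Indeed, given the independent randomness, the joint density of the outputs is a product in which at most one factor involves a given edge. That factor changes by a ratio of at most $e^\epsilon$.

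### 2.2 Repeated releases in directed random graph models

Given measurable *scores* $\psi_{i,j}:(0,\infty)\to[0,1]$, a *bi-degree release* is the Laplace release
$$\tilde d_i=\sum_{j\ne i}\psi_{i,j}(a_{i,j})+\gamma_i,\qquad \tilde b_j=\sum_{i\ne j}\psi_{i,j}(a_{i,j})+\zeta_j,\qquad 1\le i,j\le n. \tag{2.2}$$
This is the mechanism of Pan, Hu and Li (2022), applied to transformed weights. The noise is continuous because the weights are.

**Definition 2.** An *$(r,K)$-estimator* is any function of $r$ rounds of $K$ bi-degree releases each. The scores in a round may depend on the outputs of earlier rounds. The scores and the estimator may also depend on $f$ and on independent randomness.

Each release may use every edge and the whole budget $\epsilon$, which only strengthens a lower bound. A release with a smaller budget is obtained by scaling down the scores.

### 2.3 Asymptotic properties

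Throughout, we assume that
$$0<\epsilon=\epsilon_n\le1,\qquad n\epsilon/\log n\to\infty. \tag{2.3}$$
Let $X$ have density $f$. For $h,\tau>0$, define
$$\Delta_h(a)=1-\frac{f(e^ha)}{f(a)}\in[0,1],\qquad \varphi_\tau(h)=\mathbb E\big[\Delta_h(X)\min\{\Delta_h(X),\tau\}\big].$$
Put $w_0=1$ and $w_k=\lambda_kw_{k-1}$, where
$$\lambda_k=\max\{\lambda\in(0,1]:\ n\lambda^2\varphi_{\epsilon/\lambda}(w_{k-1})\le\log n\}. \tag{2.4}$$
The largest fixed point of this recursion is the solution $w_*$ of
$$n\varphi_\epsilon(w_*)=\log n. \tag{2.5}$$
Lemma 2(a) in the Appendix shows that, for every $f$,
$$w_1\asymp\sqrt{\frac{\log n}{n}}+\frac{\log n}{n\epsilon},\qquad \frac{\log n}{n\epsilon}\le w_*\le Cw_1. \tag{2.6}$$

The following three theorems hold uniformly over $f\in\mathcal F$. We begin with the lower bound.

**Theorem 1.** *Assume (2.3), fix $r,K\ge1$, and put $A=(2r+1)(Kr+1)+1$. For all large $n$, every $(r,K)$-estimator satisfies*
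$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(|\hat\alpha_2-\alpha_2|>\frac{w_r}{(\log n)^A}\Big)\ge1-\frac{C}{\log n},$$
*where $C$ depends only on $r$ and $K$.*

One release per round attains this bound up to the logarithmic factor, at all nodes simultaneously.

**Theorem 2.** *Assume (2.3), fix $r\ge1$, and let $f$ be known. There is an $\epsilon$-EDP $(r,1)$-estimator such that*
$$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat\theta-\theta\|_\infty>Cw_r)\to0,$$
*where $C$ depends only on $B$, $Q$ and $r$.*

Next we remove the restriction on the mechanism.

**Theorem 3.** *Assume (2.3).*

*(i) For all large $n$, every $\epsilon$-EDP estimator, even one that knows $f$, satisfies*
$$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat\theta-\theta\|_\infty\ge w_*/720)\ge1/2.$$
*The bound with $\epsilon=1$ also holds for every nonprivate estimator.*

*(ii) There is an $\epsilon$-EDP estimator, depending only on $n,\epsilon,B,Q$, such that*
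$$\sup_{f\in\mathcal F}\sup_{\theta\in\Theta}\mathbb P_{f,\theta}(\|\hat\theta-\theta\|_\infty>Cw_*)\to0,$$
*where $C$ depends only on $B$ and $Q$. It uses $O(\log n)$ bi-degree releases and $O(\log n)$ noisy histograms.*

Call $f$ *regular* if $\varphi_1(h)=O(h^2)$ as $h\to0$. Since $\varphi_1(h)$ is within a factor $4$ of $\int\{\sqrt{f(a)}-\sqrt{f(e^ha)}\}^2da$, this is the usual criterion for finite Fisher information.

**Corollary 1.** *Assume (2.3) and fix $f\in\mathcal F$. If $f$ is regular or $n\epsilon^2=O(\log n)$, then $w_1$ is the minimax rate. If $f$ is not regular and $n\epsilon^2/\log n\to\infty$, then $w_2=o(w_1)$, so $w_1$ is not the minimax rate.*

**Remark 1.** For bounded parameters, Theorem 1 of Pan, Hu and Li (2022) states the rate $\sqrt{\log n/n}+\sqrt{\log n}/(n\epsilon)$. This has the order of $w_1$ when $n\epsilon^2\ge\log n$. When $n\epsilon^2=o(\log n)$, Theorem 3(i) and (2.6) show that no $\epsilon$-EDP estimator attains it in model (2.1). The factor $\sqrt{\log n}$ in the privacy term must then be $\log n$.

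**Remark 2.** The class $\mathcal F$ contains staircase densities like those that prevent adaptation in Compton and Valiant (2025). Adaptation is possible here because the shape is shared by $n(n-1)$ edges, while each node parameter affects only $n-1$.

## 3 Application

Consider the Beta densities
$$f(a)=(1+\nu)(1-a)^\nu\mathbf 1\{0<a<1\},\qquad0\le\nu<1. \tag{3.1}$$
For $\nu=0$ the weights are uniform, $\Delta_h$ takes the values $0$ and $1$, and $\varphi_\tau(h)=\min(\tau,1)(1-e^{-h})$.

For $\nu>0$ and $0<x<1$, put $x'=1-(1-x)^{1/\nu}\in[x,x/\nu]$. Then, for $h\le1$,
$$\mathbb P(\Delta_h(X)>x)=\Big(\frac{e^h-1}{e^h-1+x'}\Big)^{1+\nu}\asymp\Big(\frac h{h+x}\Big)^{1+\nu}.$$
Since $\varphi_\tau(h)\asymp\int_0^1\min(x,\tau)\mathbb P(\Delta_h(X)>x)\,dx$, we obtain in both cases
$$\varphi_\tau(h)\asymp\min\{h^{1+\nu},\ h^{1+\nu}\tau^{1-\nu},\ h\tau\}.$$
With $s=\lambda h$, this gives
$$\lambda^2\varphi_{\epsilon/\lambda}(h)\asymp\min\{s^2h^{\nu-1},\ s^{1+\nu}\epsilon^{1-\nu},\ s\epsilon\}.$$
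Hence $w_k$ has the order of the smaller of $w_{k-1}$ and $w_{k-1}^{(1-\nu)/2}\sqrt{\log n/n}+w_*$. Induction, using $w_*\ge c(\log n/n)^{1/(1+\nu)}$, yields the following.

**Corollary 2.** *Under (2.3) and (3.1), with $\nu$ and $r$ fixed,*
$$w_*\asymp\Big(\frac{\log n}{n\epsilon^{1-\nu}}\Big)^{1/(1+\nu)}+\frac{\log n}{n\epsilon},\qquad w_r\asymp\Big(\frac{\log n}n\Big)^{e_r}+w_*,\qquad e_r=\frac{1-\{(1-\nu)/2\}^r}{1+\nu}.$$

For fixed $\epsilon$, every bounded number of bi-degree releases therefore loses a power of $n$. With uniform weights, the optimal errors after one, two and three rounds are $n^{-1/2}$, $n^{-3/4}$ and $n^{-7/8}$ up to logarithms, while the minimax error is $\log n/n$. Exponents that converge geometrically in the number of rounds also occur in streaming selection (Guha and McGregor, 2009) and batched bandits (Perchet et al., 2016).

## 4 Discussion

In model (2.1), no choice of scores or estimating equations improves a single round of boundedly many releases by more than logarithmic factors. Further rounds can improve it by a power of $n$.

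Several questions remain. We have not found the correct logarithmic factor in Theorem 1, nor treated $r$ or $K$ growing with $n$. The bound $Q$ is fixed, whereas Pan, Hu and Li (2022) let their parameter range grow. Our proofs use the monotone scale structure and do not cover binary models such as the Probit model.

## Appendix

Write $L=\log n$, and take $n$ large. The letters $C,c$ denote positive constants with the dependence allowed in the theorem being proved. Put $\rho(x)=x(x\wedge\epsilon)$, so that $\lambda^2\varphi_{\epsilon/\lambda}(h)=\mathbb E\rho(\lambda\Delta_h(X))$.

For $u,v\ge0$ and a given $\tau>0$, let
$$G(u,v)=|u-v|\min\Big\{\frac{|u-v|}{u\vee v},\tau\Big\},\qquad G(0,0)=0.$$
This function is symmetric and homogeneous of degree one. It increases when the interval between $u$ and $v$ is enlarged, and
$$\varphi_\tau(h)=\int G(f(a),f(e^ha))\,da.$$
Since $\Delta_h$ is nondecreasing in $h$ and $\mathbb E\Delta_h=1-e^{-h}$, the function $\varphi_\tau$ is continuous and strictly increasing.

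**Lemma 2.** *Let $0<s\le h\le1$, and let $k\ge1$ be an integer. Then:*

*(a) $c\,h(h\wedge\tau)\le\varphi_\tau(h)\le(\tau\wedge1)h$, with an absolute constant $c$;*

*(b) $\varphi_\tau(s)\le6(s/h)\varphi_\tau(h)$;*

*(c) $\varphi_{k\tau}(ks)\le2k^2\varphi_\tau(s)$.*

*Proof.* (a) Put $m=\mathbb E\Delta_h\in[h/2,h]$. The upper bound is immediate. The lower bound follows from $\mathbb E[\Delta_h;\Delta_h\ge m/2]\ge m/2$.

(b) If $u\ge v\ge w$, then $G(u,w)\ge G(u,v)+G(v,w)$, because $1-w/u$ is at least as large as both $1-v/u$ and $1-w/v$. Thus
$$\varphi_\tau(h)\ge\sum_{0\le l<\lfloor h/s\rfloor}e^{-ls}\varphi_\tau(s)\ge\frac{h}{2es}\varphi_\tau(s).$$

(c) We have
$$\frac{\Delta_{ks}(a)}k=\sum_{l=0}^{k-1}\frac{f(e^{ls}a)}{kf(a)}\Delta_s(e^{ls}a),$$
and the coefficients sum to at most one. The function $\tau x^2/(\tau+x)$ is convex, vanishes at zero, and lies between $x(x\wedge\tau)/2$ and $x(x\wedge\tau)$. Apply Jensen's inequality to it and integrate against $f$. ∎

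### A.1 Proof of Theorem 1

We bound the density of all the outputs by an envelope that depends on the parameter only through a short interval containing it. Such a bound also shows that the next scores are unlikely to be well adapted to the true parameter, which permits an induction over rounds.

**Reduction to one row.** Take $\beta=0$, $\alpha_i=1$ for $i\ne2$, and $\alpha_2=e^u$, where $u$ is uniform on $[0,1)$. Condition on the independent randomness, the weights outside row $2$, and the noise in all coordinates of (2.2) that do not involve row $2$. All bounds below are uniform in these quantities.

The remaining weights $a_j=a_{2,j}$ are independent with density $f_u(a)=e^uf(e^ua)$. Subtract known terms and multiply by $\epsilon/2$. Round $k$ then reveals
$$y_k=\sum_js_{k,j}(a_j)+\gamma_k,\qquad z_{k,j}=s_{k,j}(a_j)+\zeta_{k,j}\quad(j\ne2).$$
The noise coordinates are standard Laplace. The function $s_{k,j}$ takes values in $[0,\epsilon/2]^K$ and is determined by the transcript $T_{k-1}=(y_l,z_l)_{l<k}$. Write $\ell(x)=2^{-\dim x}e^{-\|x\|_1}$ and
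$$Y_k=(y_1,\dots,y_k),\qquad S_k=\Big(\sum_js_{l,j}(a_j)\Big)_{l\le k}.$$

Fix a value of the transcript, so that the scores are fixed functions. Let $E_u$ denote integration over independent $a_j\sim f_u$ with these functions held fixed. Define
$$\omega_{k,j}(a)=\prod_{l\le k}\ell(z_{l,j}-s_{l,j}(a)),\qquad\Lambda_u(T_k)=\prod_jE_u\omega_{k,j}(a_j).$$
Let $E_u^k$ refer to the product law with marginal densities proportional to $\omega_{k,j}f_u$. The density of $T_k$ given $u$ is
$$p_u(T_k)=\Lambda_u(T_k)\,E_u^k\ell(Y_k-S_k). \tag{A.1}$$
For each fixed $Y_k$, $\Lambda_u$ is a probability density in $(z_1,\dots,z_k)$. Under it, the $z_{l,j}$ are conditionally independent given $z_1,\dots,z_{l-1}$, with densities $E_u^{l-1}\ell(\,\cdot-s_{l,j}(a_j))$.

We have $\sup\omega_{k,j}\le e^{Kr}\inf\omega_{k,j}$. Since a variance is the minimum of the mean squared deviations from constants, covariance matrices of sums under $E_u^k$ and $E_u$ agree within a factor $e^{Kr}$ in the positive semidefinite order. Put
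$$m_{k,u}=E_u^{k-1}S_k,\qquad V_{k,u}=I+\operatorname{Cov}_u(S_k),\qquad\|x\|_{k,u}=(x^\top V_{k,u}^{-1}x)^{1/2},$$
where the covariance is under $E_u$. These depend on the transcript only through $T_{k-1}$. Moreover, $V_{k-1,u}$ is the leading block of $V_{k,u}$.

We need two lemmas. Part (a) of the first uses the smoothing method of Esseen (1966). Part (c) uses the contraction of locally private channels, as in Duchi, Jordan and Wainwright (2018).

**Lemma 3.** *Let $1\le k\le r$ and $u,v\in[0,1]$.*

*(a) For every $T_k$, $p_u(T_k)\le C\Lambda_u(T_k)(\det V_{k,u})^{-1/2}$.*

*(b) $\mathbb P_u\{\|Y_k-m_{k,u}\|_{k,u}>(Kr+1)L\}\le C/n$.*

*(c) If $|u-v|\le w_1/L^2$, then $\mathbb P_u\{\Lambda_u(T_k)>e^{Kr+1}\Lambda_v(T_k)\}\le C/n$.*

*Proof.* (a) Let $F$ be a product of Fejér densities whose Fourier transform is supported in $\mathcal C=[-1/(Kr),1/(Kr)]^{Kk}$. The inequality $\ell(y-t)\ge e^{-\|t\|_1}\ell(y)$ gives $\ell\le C\,\ell*F$. By Fourier inversion,
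$$E_u^k\ell(Y_k-S_k)\le C\int_{\mathcal C}|E_u^ke^{ix^\top S_k}|\,dx.$$
For $x\in\mathcal C$, each independent summand $W$ of $x^\top S_k$ has range at most $1/2$. If $W'$ is an independent copy, then
$$|Ee^{iW}|^2=E\cos(W-W')\le1-\tfrac23\operatorname{Var}W.$$
The integrand is therefore at most $\exp\{-c\,x^\top\operatorname{Cov}_u(S_k)x\}\le C\exp(-c\,x^\top V_{k,u}x)$. Integrate over $\mathbb R^{Kk}$ and use (A.1).

(b) The density of $(T_{k-1},y_k)$ is $\Lambda_u(T_{k-1})E_u^{k-1}\ell(Y_k-S_k)$. If $x^\top V_{k,u}x\le1$, then $\|x\|_2\le1$, and so $\ell(Y_k-S_k)\le e^{-x^\top(Y_k-S_k)}$.

Under $E_u^{k-1}$, the variable $x^\top(S_k-m_{k,u})$ is a sum of independent centered terms, each bounded by $C$, with total variance at most $C$. Its exponential moment is thus at most $C$. Optimizing over $x$ bounds the density by
$$C\Lambda_u(T_{k-1})\exp(-\|Y_k-m_{k,u}\|_{k,u}).$$
Except with probability $Kre^{-n/2}$, $Y_k$ lies in the box $[-n,n]^{Kk}$. Integrating first over the $z$'s and then over this box gives the bound $C(2n)^{Kr}n^{-Kr-1}$.

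(c) Let $g_u$ be one of the conditional densities $E_u^{l-1}\ell(\,\cdot-s_{l,j}(a_j))$. For $u\ge v$, monotonicity gives $f_u\le e^{u-v}f_v$. Hence $f_u$ and $f_v$ are within $|u-v|$ in total variation, and their tilted versions are within $C|u-v|$.

Also, $\ell(z-s_{l,j}(a))/\ell(z)\in[e^{-K\epsilon/2},e^{K\epsilon/2}]$. Together with (2.6), this gives
$$|g_u/g_v-1|\le C\epsilon|u-v|\le C/(L\sqrt n).$$
Since $\int(g_u-g_v)=0$, Taylor's formula gives $\int g_u(g_u/g_v)^L\le1+C/n$. There are at most $rn$ conditional densities, so $\int\Lambda_u(\Lambda_u/\Lambda_v)^L\,dz\le C$ for each $Y_k$. Now use $p_u\le\Lambda_u$ and Markov's inequality, and integrate over the box as in (b). ∎

Let $M=\lceil L^{Kr+1}\rceil$. We define nested partitions, starting with $[0,1)$ at level $0$. Divide each interval of level $k-1$ into $M$ equal *windows*, and each window into $M\lceil1/\lambda_k\rceil$ equal intervals of level $k$. Their length $h_k$ satisfies
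$$w_k/(2M^2)^k\le h_k\le w_k/M^{2k}. \tag{A.2}$$
Given $T_{k-1}$, call an interval of level $k$ *good* if all $u,u'$ in it satisfy
$$V_{k,u}\preceq e^2V_{k,u'},\qquad\|m_{k,u}-m_{k,u'}\|_{k,u'}\le L. \tag{A.3}$$

**Lemma 4.** *For every $T_{k-1}$, within each interval of level $k-1$, the proportion of level-$k$ intervals that are not good is at most $CL/M$.*

*Proof.* Because $f_u\le e^{u-v}f_v$ for $u\ge v$, the matrix $e^{-u}V_{k,u}$ is nonincreasing in $u$. Its log determinant decreases by at most $CL$ on $[0,1]$, since $I\preceq V_{k,u}\preceq CnI$. In all but $CL$ windows the decrease is therefore at most one. The first condition in (A.3) holds throughout each such window.

Fix one of these windows, with endpoints $v$ and $v+h$. Note that $h\le w_{k-1}$. Take $x$ with $x^\top V_{k,v}x\le1$, and write
$$x^\top(S_k-E_vS_k)=\sum_j\chi_j(a_j),\qquad E_v\chi_j=0.$$
Then $|\chi_j|\le C\epsilon$ and $\sum_jE_v\chi_j^2\le1$. Rescale $\omega_{k-1,j}$ to a function $\omega_j$ with values in $[1,e^{Kr}]$. Up to a term not depending on $u$,
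$$x^\top m_{k,u}=\sum_j\frac{\int\chi_j(a)\omega_j(a)f(e^ua)\,da}{\int\omega_j(a)f(e^ua)\,da}.$$

The total variation of $u\mapsto f(e^ua)$ on the window is $f(e^va)\Delta_h(e^va)$. The $j$th numerator thus has variation at most $CE_v[|\chi_j|\Delta_h(e^va_j)]$, and its absolute value is at most $CE_v|\chi_j|$. The denominator is at least $e^{-1}$ and has variation at most $Ch$. So the variation $\mathcal V$ of $x^\top m_{k,u}$ satisfies
$$\mathcal V\le C\sum_jE_v\big[|\chi_j|\{\Delta_h(e^va_j)+h\}\big].$$

For $y\ge0$ we have $|\chi_j|y\le\chi_j^2+C\rho(y)$, as one sees by separating $y\le\epsilon$ from $y>\epsilon$. Lemma 2(a) gives $\rho(\lambda_kh)\le C\,\mathbb E\rho(\lambda_k\Delta_h)$. Therefore, by (2.4),
$$\lambda_k\mathcal V\le C\{1+n\mathbb E\rho(\lambda_k\Delta_h)\}\le CL.$$

Apply this to a basis that is orthonormal for $V_{k,v}$. The curve $u\mapsto m_{k,u}$ has length at most $CL/\lambda_k$ on the window in the norm $\|\cdot\|_{k,v}$. At most $C/\lambda_k$ of its level-$k$ intervals, a proportion at most $C/M$, carry length greater than $L/e$. All the others are good. ∎

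**Proof of Theorem 1.** Let $v_l$ be the left endpoint of the level-$l$ interval containing $u$. Let $\mathcal G_k$ be the event that, for every $l\le k$, this interval is good and
$$\|Y_l-m_{l,u}\|_{l,u}\le(Kr+1)L,\qquad\Lambda_u(T_l)\le e^{Kr+1}\Lambda_{v_l}(T_l).$$
With $R=(3Kr+4)L$, define the envelope
$$H_v(T_k)=\frac{\Lambda_v(T_k)}{(\det V_{k,v})^{1/2}}\prod_{l\le k}\mathbf 1\{\|Y_l-m_{l,v}\|_{l,v}\le R\},\qquad H_v(T_0)=1.$$
The points $u$ and $v_k$ lie in the same interval at each level $l\le k$. Lemma 3(a) and (A.3) therefore give
$$p_u(T_k)\le CH_{v_k}(T_k)\quad\text{on }\mathcal G_k. \tag{A.4}$$

Given $T_{k-1}$, the last indicator restricts $y_k$ to a section of an ellipsoid. By the Schur complement formula, this section has volume at most $(2R)^K(\det V_{k,v}/\det V_{k-1,v})^{1/2}$, where $\det V_{0,v}=1$. Consequently,
$$\iint H_v(T_k)\,dz_k\,dy_k\le(2R)^KH_v(T_{k-1}),$$
and $\int H_v(T_k)\,dT_k\le CL^{Kk}$.

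Let $\mathcal B$ be a set of pairs $(u,T_k)$ whose section at each $T_k$ occupies a proportion at most $\vartheta$ of every level-$k$ interval. Integrating (A.4) over these intervals gives
$$\mathbb P(\mathcal G_k\cap\mathcal B)\le CL^{Kk}\vartheta. \tag{A.5}$$
This also holds for $k=0$, with $\mathcal G_0$ the whole space.

Apply (A.5) at level $k-1$ to the intervals excluded in Lemma 4. With Lemma 3(b), Lemma 3(c) and (A.2), we get
$$\mathbb P(\mathcal G_{k-1}\setminus\mathcal G_k)\le CL^{K(k-1)+1}/M+C/n\le C/L.$$
Thus $\mathbb P(\mathcal G_r^c)\le C/L$.

Finally, the set $\{|\hat\alpha_2-e^u|\le h_r/M\}$ has $\vartheta\le2/M$ at level $r$. Its probability is therefore at most $C/L$. Remove the conditioning and choose a value of $u$ for which the same bound holds. By (A.2), $h_r/M\ge w_rL^{-A}$ for large $n$. ∎

### A.2 Proof of Theorem 2

We repeat a step consisting of a pilot estimate, a clipped score and a moment equation. McMillan, Smith and Ullman (2022) use such a step for one-parameter exponential families. Smoothing a nonregular score also appears in Gupta et al. (2022).

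Let $0<\tau\le1$. Define $D(p,q)=\int G(p,q)$, with a sum for sequences. This is a form of the private testing divergence of Canonne et al. (2019). For $|x|\le\tau$ and $0<\kappa\le1$,
$$|x||u-v|\le\kappa x^2(u+v)+G(u,v)/\kappa, \tag{A.6}$$
$$x^2u\le2x^2v+2G(u,v), \tag{A.7}$$
$$G(u,w)\le4G(u,v)+4G(v,w). \tag{A.8}$$
For (A.6), consider the two branches of the minimum. For (A.7), note that $u>2v$ implies $G(u,v)\ge\tau^2(u-v)/2$. For (A.8), use monotonicity if $v$ is not between $u$ and $w$, and otherwise use the larger of the two gaps.

The choice $x(u,v)=\operatorname{sign}(u-v)\min\{|u-v|/(u\vee v),\tau\}$, with $x(0,0)=0$, satisfies
$$x(u,v)(u-v)=G(u,v),\qquad x(u,v)^2(u\vee v)\le G(u,v). \tag{A.9}$$
Let $p',q'$ be the images of probability densities $p,q$ under one Markov kernel. Integrate (A.6) through the kernel, with $x=x(p',q')$ and $\kappa=1/4$. This gives $D(p',q')\le D(p',q')/2+4D(p,q)$, so
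$$D(p',q')\le8D(p,q). \tag{A.10}$$

Put $Z=\log X$. For $f\in\mathcal F$,
$$\mathbb P(|Z|>x)\le2Be^{-x}. \tag{A.11}$$
For a bin width $0<h\le1$, let $q^\delta_k=\mathbb P\{kh\le Z+\delta<(k+1)h\}$, $k\in\mathbb Z$. Note that $q_k^{\delta+h}=q_{k-1}^\delta$.

**Lemma 5.** *(a) If $|\delta-\delta'|\le1$, then $D(q^\delta,q^{\delta'})\le C\varphi_\tau(|\delta-\delta'|)$.*

*(b) $D(q^h,q^0)\ge c\varphi_\tau(h)$.*

*Proof.* (a) Put $s=|\delta-\delta'|$. By (A.8) and Lemma 2(a),
$$\int G(f(a),e^sf(e^sa))\,da\le4\varphi_\tau(s)+4s(s\wedge\tau)\le C\varphi_\tau(s).$$
Now apply (A.10).

(b) Let $\bar f_k$ be the average of $f$ on $I_k=[e^{kh},e^{(k+1)h})$. For $a\in I_k$, we have $\bar f_{k-1}\ge f(a)\ge f(e^ha)\ge\bar f_{k+2}$. By (A.8) and homogeneity,
$$\varphi_\tau(h)\le C\sum_k|I_k|G(\bar f_k,\bar f_{k+1})=C\sum_kG(q_k^0,e^{-h}q_{k+1}^0)\le C\{D(q^h,q^0)+h(h\wedge\tau)\}.$$
It remains to absorb the last term. By (A.11), $T=\|q^h-q^0\|_1\ge\max_kq_k^0\ge ch$. Summing (A.6) with $\kappa=1$ and $x=(T/4)\wedge\tau$ gives $D(q^h,q^0)\ge xT/2\ge c\,h(h\wedge\tau)$. ∎

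For a nonnegative summable sequence $\hat q$, define
$$\hat\Phi=\sum_kG(\hat q_{k-1},\hat q_k),\quad J=\hat\Phi/h,\quad x_k=x(\hat q_{k-1},\hat q_k),\quad\psi(z)=\frac1h\int_0^hx_{\lfloor(z+s)/h\rfloor}\,ds. \tag{A.12}$$
Then $|\psi|\le\tau$. For any score $\psi$, write $\mu(\delta)=\mathbb E\psi(Z+\delta)$.

**Lemma 6.** *Fix $C_0$. Suppose that $D(\hat q,q^0)\le C_0\eta\varphi_\tau(h)$, where $\eta>0$ is small enough in terms of $B$ and $C_0$. Then $\hat\Phi\asymp\varphi_\tau(h)$ and, for $|\delta|\le\eta h$,*
$$\mathbb E\psi(Z+\delta)^2\le C\hat\Phi,\qquad|\mu'(\delta)-J|\le C\sqrt\eta\,J.$$
*The constants do not depend on $\eta$.*

*Proof.* The first claim follows from Lemma 5 and (A.8). Together with Lemma 2(b), these also give
$$D(q^\delta,\hat q)\le C\eta\hat\Phi,\qquad D(q^{\delta+s},\hat q)\le C\hat\Phi\quad(0\le s\le h).$$
By (A.9), both $\sum x_k^2\hat q_k$ and $\sum x_k^2\hat q_{k-1}$ are at most $\hat\Phi$. By (A.7), the same sums with $q^{\delta+s}$ in place of $\hat q$ are at most $C\hat\Phi$. Jensen's inequality now gives the second moment bound.

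Differentiating the average in (A.12) gives $h\mu'(\delta)=\sum_kx_k(q_{k-1}^\delta-q_k^\delta)$. Hence
$$h\mu'(\delta)-\hat\Phi=\sum_kx_k(q_{k-1}^\delta-\hat q_{k-1})-\sum_kx_k(q_k^\delta-\hat q_k).$$
By (A.6) with $\kappa=\sqrt\eta$, each sum has absolute value at most $C\sqrt\eta\,\hat\Phi$. ∎

**Sampling edges.** Each of our releases selects every unused edge independently with some probability $\pi$, called its *rate*, and uses only the selected edges. Lemma 1 then gives $\epsilon$-EDP. Conditionally on the past, the unused weights retain their original independent laws.

The rates will always sum to at most $1/20$. If $N$ is the total number of edges used in a given row or column, successive conditioning gives $\mathbb Ee^N\le e^{(e-1)n/20}$. Thus $\mathbb P(N>n/5)\le e^{-n/10}$. With probability tending to one, the set $U$ of unused edges therefore always satisfies the following:
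$$\text{every row and column contains at least }3n/4\text{ edges of }U. \tag{A.13}$$

**The fitting step.** Put $\operatorname{dist}(\theta,\theta')=\max_{i\ne j}|\log(t_{i,j}/t'_{i,j})|$. On $\Theta$ we have $\|\theta-\theta'\|_\infty\le3Q\operatorname{dist}(\theta,\theta')$, since each parameter is a signed sum of at most three $t_{i,j}$'s.

Take a pilot $\hat\theta\in\Theta$, a radius $\delta_0$, a rate $\pi$, a slope $J>0$, and a score with $|\psi|\le\tau$. In this step $\tau$ may exceed one. Use (2.2) with scores $\{1+\psi(\log(\hat t_{i,j}a))/\tau\}/2$ on the selected edges and $1/2$ elsewhere. Subtract $(n-1)/2$ and multiply by $2\tau$ to obtain $Y\in\mathbb R^{2n}$.

Let $\Sigma_U$ map an array to its row and column sums over $U$. The new estimate $\theta^+$ minimizes
$$\big\|Y-\pi\Sigma_U\big[\mu(\log(\hat t_{i,j}/t'_{i,j}))\big]\big\|_\infty$$
over $\theta'\in\Theta$ with $\operatorname{dist}(\theta',\hat\theta)\le\delta_0$. We call this the *exact fit*. The *approximate fit* replaces $\mu(\delta)$ by $b+J\delta$ and also minimizes over $b\in\mathbb R$. It does not use $f$.

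**Lemma 7.** *Assume (A.13) and $\operatorname{dist}(\hat\theta,\theta)\le\delta_0$. Suppose that, for $|\delta|\le\delta_0$, we have $\mathbb E\psi(Z+\delta)^2\le\sigma^2$ and $|\mu'(\delta)-J|\le\kappa J$, with $\kappa\le1/2$. Put*
$$\xi=\frac1J\Big(\sigma\sqrt{\frac L{n\pi}}+\frac{\tau L}{n\pi\epsilon}\Big).$$
*With conditional probability at least $1-n^{-2}$, $\operatorname{dist}(\theta^+,\theta)$ is at most $C\xi$ for the exact fit and at most $C(\xi+\kappa\delta_0)$ for the approximate fit. Here $C$ depends only on $Q$.*

*Proof.* We first use a contraction argument of the kind in Chatterjee, Diaconis and Sly (2011). Suppose that $v_{i,j}\in[v,\Gamma v]$ and $\|\Sigma_U[v_{i,j}(x_i+y_j)]\|_\infty\le E$. We claim that
$$\max_{i,j}|x_i+y_j|\le7\Gamma E/(nv). \tag{A.14}$$

Each $-x_i$ is within $E'=4E/(3nv)$ of a weighted average of the $y_j$. By (A.13), the weights of any two such averages have common mass at least $1/(2\Gamma)$. Writing $\operatorname{osc}$ for maximum minus minimum, we obtain
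$$\operatorname{osc}x\le\{1-1/(2\Gamma)\}\operatorname{osc}y+2E'.$$
The same inequality holds with $x$ and $y$ exchanged. Both oscillations are thus at most $4\Gamma E'$, and $|x_i+y_j|\le\operatorname{osc}y+E'$ proves (A.14).

By Bernstein's inequality and the Laplace tail bound, the exact criterion at the true $\theta$ is at most $Cn\pi J\xi$ with probability at least $1-n^{-2}$. On this event the criterion at $\theta^+$ obeys the same bound. By the mean value theorem, the two arrays of means differ by $v_{i,j}(t_{i,j}^+-t_{i,j})$, with $v_{i,j}\in[J/(2Q),3JQ/2]$. Now (A.14) proves the first claim.

For the approximate fit, the criterion at $(\theta,\mu(0))$ is at most $Cn\pi J(\xi+\kappa\delta_0)$. Let $b$ be the fitted intercept and put $s=\exp\{(b-\mu(0))/J\}$. Then
$$\|\Sigma_U[\log(st_{i,j}/t_{i,j}^+)]\|_\infty\le Cn(\xi+\kappa\delta_0).$$
We have $\log(st_{i,j}/t_{i,j}^+)=v_{i,j}(st_{i,j}-t_{i,j}^+)$, where $v_{i,j}=\int_0^1\{zst_{i,j}+(1-z)t_{i,j}^+\}^{-1}dz$. These coefficients agree within a factor $Q^2$, whatever the value of $s$. Since $st_{i,j}-t_{i,j}^+$ has the form $x_i+y_j$, (A.14) gives
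$$\max_{i\ne j}|\log(st_{i,j}/t_{i,j}^+)|\le C(\xi+\kappa\delta_0).$$
Finally, $t_{1,n}=t_{1,n}^+=1$, so $|\log s|$ obeys the same bound. ∎

**The initial step.** Take $\hat t_{i,j}\equiv1$ and $\delta_0=\log Q$. Let $\psi(z)$ be $z$ truncated to $[-\tau,\tau]$, where $\tau$ is a large constant. Then $\mu'(\delta)=\mathbb P(|Z+\delta|<\tau)$. By (A.11), Lemma 7 applies with
$$J=1,\qquad\sigma=\tau,\qquad\kappa=2BQe^{-\tau}.$$
For a constant rate $\pi$, (2.6) gives $\xi=O(w_1)$.

**Proof of Theorem 2.** Use exact fits with rate $1/(20r)$. The initial step has error $O(w_1)$ in the distance $\operatorname{dist}$.

Suppose that step $k-1$ has error at most $C_{k-1}w_{k-1}$, where $C_{k-1}\ge1$. If $\lambda_k=1$, keep the estimate. Otherwise, fix a small $\eta$ for which Lemma 6 gives $\kappa\le1/2$, and put
$$h=C_{k-1}w_{k-1}/\eta,\qquad\tau=1\wedge(\epsilon/\lambda_k),\qquad\delta_0=\eta h.$$
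For large $n$ we have $w_{k-1}\le h\le1$. Use the score (A.12) with $\hat q=q^0$, which is available because $f$ is known. Equality holds in the constraint in (2.4), so $n\lambda_k^2\varphi_\tau(h)\ge L$. Lemmas 6 and 7 bound the new error by
$$Ch\Big\{\sqrt{\frac L{n\varphi_\tau(h)}}+\frac L{n\lambda_k\varphi_\tau(h)}\Big\}\le Ch\lambda_k\le C_kw_k.$$
Induction over the $r$ steps completes the proof. ∎

### A.3 Proof of Theorem 3

**(i)** We combine a packing argument (Hardt and Talwar, 2010) with an intermediate distribution of the kind used by Canonne et al. (2019).

Put $h=w_*/360$ and $\varphi=\varphi_\epsilon(h)$. Lemma 2(b) gives $n\varphi\le L/60$. Let $\theta^{(0)}$ have $\alpha\equiv1$ and $\beta\equiv0$. For $2\le i\le n$, obtain $\theta^{(i)}$ by changing $\alpha_i$ to $e^h$, and write $\mathbb P_i$ for the corresponding law. The events $E_i=\{\|\hat\theta-\theta^{(i)}\|_\infty<h/2\}$ are disjoint. Suppose that $\mathbb P_i(E_i)>1/2$ for every $i\ge2$.

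Consider the density
$$g=\frac{(1-\Delta_h\mathbf 1\{\Delta_h\le\epsilon\})f}{z},\qquad z=1-\mathbb E[\Delta_h;\Delta_h\le\epsilon]\ge e^{-h}.$$
Since $g(a)\ge f(e^ha)/z$, we have
$$\chi^2(g\,\|\,f)\le e^2\varphi,\qquad\operatorname{TV}\big(g,e^hf(e^h\cdot)\big)\le\frac{\mathbb E[\Delta_h;\Delta_h>\epsilon]}z\le\frac{e\varphi}\epsilon.$$

Let $\mathbb Q_i$ be the law under which the weights in row $i$ have density $g$ and all others have density $f$. Couple the graphs under $\mathbb Q_i$ and $\mathbb P_i$ edge by edge. With probability at least $3/4$, they differ in at most $4en\varphi/\epsilon$ edges. Iterating Definition 1 gives $\mathbb Q_i(E_i)\ge e^{-4en\varphi}/4$. When $\epsilon=1$, the two laws coincide, so this bound needs no privacy assumption.

By the Cauchy–Schwarz inequality, $\mathbb Q_i(E_i)^2\le\mathbb P_0(E_i)\exp(e^2n\varphi)$. Hence
$$\mathbb P_0(E_i)\ge e^{-30n\varphi}/16\ge n^{-1/2}/16.$$
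For large $n$, this is impossible for $n-1$ disjoint events.

**(ii)** We use approximate fits throughout. A small constant $\eta$ and a large constant $C_1$ are chosen below.

Start with the initial step at rate $1/40$. If its truncation level is a large enough constant, its error is at most $\eta$ with probability tending to one. Then, for $h=1,1/2,1/4,\dots$, perform the following stage with $\tau=\epsilon$.

1. Select edges at rate $\pi=L/(nh)$, and put $N=\pi|U|$, where $U$ is the unused set before selection. For $|k|h\le2L$, let $N_k$ count the selected edges with $\log(\hat t_{i,j}a_{i,j})\in[kh,(k+1)h)$. Make a Laplace release $(\tilde N_k)$ of these counts. Set $\hat q_k=\max(\tilde N_k,0)/N$ for these $k$, and $\hat q_k=0$ otherwise.
2. Form $\hat\Phi$, $J$ and $\psi$ by (A.12). Update $\hat\theta$ by an approximate fit with radius $\eta h$ and rate $C_1L/(n\hat\Phi)$.

Stop just before the sum of the rates would exceed $1/20$, treating the rate as infinite if $\hat\Phi=0$. The histogram rates force a stop within $O(L)$ stages. Lemma 1 gives $\epsilon$-EDP.

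Suppose that a stage starts with $\operatorname{dist}(\hat\theta,\theta)\le\eta h$ and that (A.13) holds. Let $\bar q$ be the average of $q^{\delta_{i,j}}$ over $U$, where $\delta_{i,j}=\log(\hat t_{i,j}/t_{i,j})$. Apply (A.10) to the kernel that forgets the edge index. With Lemmas 5(a) and 2(b), this gives
$$D(\bar q,q^0)\le C\eta\varphi_\epsilon(h).$$

Conditionally on the past, $\mathbb EN_k=N\bar q_k$ and $\operatorname{Var}N_k\le N\bar q_k$. Thus
$$\mathbb EG(N_k/N,\bar q_k)\le1/N,\qquad\mathbb EG(\hat q_k,N_k/N)\le\epsilon\,\mathbb E|\tilde N_k-N_k|/N=2/N.$$
There are at most $5L/h$ released counts, and $N\ge3nL/(4h)$. By (A.11), the omitted bins have total mass at most $Cn^{-2}$. Therefore $\mathbb ED(\hat q,\bar q)\le C/n$.

By Markov's inequality and (A.8), the hypothesis of Lemma 6 holds except with probability $C/\{\eta n\varphi_\epsilon(h)\}$, with $C_0$ independent of $\eta$. Lemma 7 then bounds the new error by
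$$Ch(C_1^{-1/2}+\eta^{3/2}).$$
Choose first $\eta$ and then $C_1$ so that this is at most $\eta h/2$. The next stage then starts with the required accuracy.

Let $C_2$ be a further large constant. Summing over the dyadic scales $C_2w_*\le h\le1$, Lemma 2(b) gives
$$\sum_h\frac1{n\varphi_\epsilon(h)}\le\sum_h\frac{6w_*}{hL}\le\frac{12}{C_2L}. \tag{A.15}$$
Hence the total failure probability at these scales tends to zero.

As long as no failure has occurred, the two rates at scale $h$ sum to at most $CC_1L/\{n\varphi_\epsilon(h)\}$, because $\varphi_\epsilon(h)\le h$ and $\hat\Phi\asymp\varphi_\epsilon(h)$. By (A.15), their total is below $1/40$ if $C_2$ is large enough. Thus, with probability tending to one, the procedure completes all these stages and reaches error at most $\eta C_2w_*$.

Any later stage at scale $h$ moves the estimate by at most $\eta h$, whether or not it succeeds. These moves total at most $2\eta C_2w_*$, which proves (ii). ∎

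### A.4 Proof of Corollary 1

If $f$ is regular, then $w_*\ge c\sqrt{L/n}$. If $n\epsilon^2=O(L)$, then $w_1\asymp L/(n\epsilon)$. In both cases (2.6) gives $w_*\asymp w_1$, and Theorem 3 applies.

Now suppose that $\varphi_1(s)\le Cs^2$ along some sequence $s\to0$. Lemma 2(c) with $k=\lceil h/s\rceil$ then gives $\varphi_1(h)\le2Ch^2$ for every $h\le1$. So if $f$ is not regular, $\varphi_1(h)/h^2\to\infty$ as $h\to0$.

If also $n\epsilon^2/L\to\infty$, then $w_1\asymp\sqrt{L/n}$ and $kw_1\to0$ for $k=\lceil1/\epsilon\rceil$. By Lemma 2(c),
$$\frac{\varphi_\epsilon(w_1)}{w_1^2}\ge\frac{\varphi_1(kw_1)}{2(kw_1)^2}\to\infty.$$
Hence $\lambda_2^2\le L/\{n\varphi_\epsilon(w_1)\}\to0$. Theorem 2 shows that the smaller rate $w_2$ is attained. ∎
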